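# The Limits of Tunability in Symmetric Subspace Decomposition: Counting and Selecting Koopman Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tunable Symmetric Subspace Decomposition (T-SSD) prunes a dictionary of $N_d$ functions until its relative Koopman prediction error on the data is at most a parameter $\epsilon$. Its output need not be monotone in $\epsilon$, and this paper determines how irregular the dependence can be. For full-rank data and in exact arithmetic, we prove that the worst-case number of distinct outputs is $\exp(\Theta(\sqrt{N_d}))$. The upper bound indexes the runs of the algorithm by integer partitions. The lower bound uses well-conditioned data from linear systems, on which the algorithm extracts binary digits from $\epsilon$ and evaluates a prescribed Boolean circuit. Consequently, for every fixed rational $\bar\epsilon\in(0,1)$, it is NP-hard to tell whether some $\epsilon\le\bar\epsilon$ retains almost the whole dictionary or every such $\epsilon$ discards almost all of it. Under the Exponential Time Hypothesis, the exponent $\sqrt{N_d}$ of exhaustive search cannot be improved. The same results hold for multiple principal vector pruning. Finally, an ill-conditioned example forces every accurate method that keeps all exact eigenfunctions down to the constants, although an accurate subspace of codimension one exists.

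*Keywords:* Koopman operator, Dynamic Mode Decomposition, subspace pruning, solution path, computational complexity

## 1. Introduction

A finite-dimensional Koopman model predicts well when the span of its dictionary is nearly invariant under the dynamics. One way to obtain such a span is to start with many functions and discard the directions that violate invariance. The T-SSD algorithm of Haseli and Cortés (2023) does this under the control of a single parameter $\epsilon\in[0,1]$. Every function in its output has relative prediction error at most $\epsilon$ on the data, and no Koopman eigenfunction in the original span is lost.

These guarantees say little about how much of the dictionary survives. Haseli and Cortés (2023, Remark 6.7) point out that the outputs for different values of $\epsilon$ need not be nested. A user who needs accuracy $\bar\epsilon$ may run the algorithm with any $\epsilon\le\bar\epsilon$, and has no assurance that $\epsilon=\bar\epsilon$ is the best choice. This paper asks how many models such a user has to choose from, and whether the largest can be found efficiently.

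*Literature Review:* T-SSD interpolates between Extended Dynamic Mode Decomposition (EDMD) and Symmetric Subspace Decomposition (Haseli and Cortés, 2022). Recursive Forward-Backward EDMD (Haseli and Cortés, 2025) removes one direction per iteration. Shah and Cortés (2026) identify it with single principal vector (SPV) pruning. They also introduce multiple principal vector (MPV) pruning, which removes all violating principal vectors at once and reduces numerical drift. Conradie et al. (2026) likewise reduce dictionaries through principal angles. Methods that remove only the worst direction have nested outputs, and hence at most $N_d+1$ of them. For T-SSD and MPV, we know of no earlier subexponential upper bound, superlinear lower bound, or hardness result for the choice of $\epsilon$.

The closest results concern regularization paths. These can have exponentially many pieces for support vector machines (Gärtner et al., 2012) and for the Lasso (Mairal and Yu, 2012). Sharma (2026) uses such paths as an encoding device in studying the complexity of Lasso tuning. The idea of making a fixed algorithm solve a hard problem during its execution appears in Disser and Skutella (2018). Our problem has no underlying convex program, and its growth rate lies strictly between polynomial and exponential.

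*Statement of Contributions:* Throughout, the data matrices have full column rank and the pruning algorithms run in exact arithmetic. Our main result is that the worst-case number of distinct outputs of T-SSD lies between
$$
2^{\sqrt{N_d}/2-2}\qquad\text{and}\qquad (N_d+1)\,e^{\pi\sqrt{N_d/3}}.
$$

Our first contribution is the upper bound. It holds because the number of principal angles that violate the tolerance never increases during a run.

Our second contribution is a family of linear systems on which every run can be written in closed form and programmed to evaluate a Boolean circuit. This gives the lower bound within any prescribed interval of parameters. It also shows, for fixed rational $\bar\epsilon\in(0,1)$ and fixed $\alpha\in(0,1/2]$, that it is NP-hard to decide whether the largest output over $\epsilon\le\bar\epsilon$ has dimension at least $N_d-N_d^\alpha$ or at most $N_d^\alpha$. Under the Exponential Time Hypothesis (ETH), that dimension cannot be computed in time $2^{o(\sqrt{N_d})}$ times a polynomial. These results also hold for MPV, with other constants in the exponents.

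Our final contribution is an ill-conditioned example. It shows that no accurate method retaining all exact eigenfunctions, whether nested or not, can guarantee more than a fraction $1/(N_d-1)$ of the largest dimension attainable at the same accuracy.

## 2. Preliminaries

### 2.1 Notation

We write $e_i$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean norm, and $P_\Phi$ for the orthogonal projector onto a subspace $\Phi$. The symbols $\oplus$ and $\ominus$ denote orthogonal direct sum and relative orthogonal complement. For an index set $\mathcal I$, the space $\mathbb R^{\mathcal I}$ consists of the vectors supported on $\mathcal I$.

Let $\Phi,\Psi$ have equal dimension, with principal angles $\theta_j$ and principal vectors $p_j\in\Phi$, $p_j'\in\Psi$. We call $\theta_j$ *violating* if $\sin\theta_j>\epsilon$, and set
$$
V_\epsilon(\Phi,\Psi)=\operatorname{span}\{p_j,\,p_j' : \sin\theta_j>\epsilon\}.
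$$
By Lemma A.1, this is the span of the eigenvectors of $P_\Phi-P_\Psi$ with eigenvalues outside $[-\epsilon,\epsilon]$. In particular, it depends on $\Phi$ and $\Psi$ only through $P_\Phi-P_\Psi$.

### 2.2 Dictionaries and Invariance Proximity

Consider a system $x^+=T(x)$ with Koopman operator $f\mapsto f\circ T$. The matrices $X,Y$ have rows $x_i^T$ and $T(x_i)^T$, for $i=1,\dots,N$. A dictionary $D=[d_1,\dots,d_{N_d}]$ of real functions, evaluated on these rows, gives $A=D(X)$ and $B=D(Y)$.

**Assumption 2.1** *(Full Rank):* Both $A$ and $B$ have rank $N_d$. □

A subspace $C\subseteq\mathbb R^{N_d}$ represents the functions $D(\cdot)c$ with $c\in C$. Its *invariance proximity* $\delta(C)$ is the sine of the largest principal angle between $AC$ and $BC$. These spaces are $\epsilon$-apart in the sense of Haseli and Cortés (2023) exactly when $\delta(C)\le\epsilon$.

### 2.3 T-SSD and MPV Pruning

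We treat both algorithms together, with $\sigma=1$ for T-SSD and $\sigma=0$ for MPV. Start from $C_1=\mathbb R^{N_d}$. At iteration $t$, let $V_t=V_\epsilon(AC_t,BC_t)$. If $V_t=\{0\}$, return $C(\epsilon)=C_t$. Otherwise, set
$$
C_{t+1}=\{c\in C_t : Ac\perp V_t,\ \ \sigma Bc\perp V_t\}. \tag{1}
$$
For $\sigma=1$, this is Algorithm 2 of Haseli and Cortés (2023), by their Proposition 5.2. For $\sigma=0$, step (1) removes all violating principal vectors of $AC_t$, as in Shah and Cortés (2026). By MPV we mean this step repeated until no violating angle remains.

## 3. Problem Statement

Fix an accuracy requirement $\bar\epsilon\in(0,1)$. Every output $C(\epsilon)$ with $\epsilon\le\bar\epsilon$ meets it, so the best dimension available by tuning is
$$
d^*(\bar\epsilon)=\max_{0\le\epsilon\le\bar\epsilon}\dim C(\epsilon).
$$

**Problem 3.1** *(Limits of Tunability):* Under Assumption 2.1, determine

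- (a) how many values the map $\epsilon\mapsto C(\epsilon)$ can take;
- (b) the complexity of computing or approximating $d^*(\bar\epsilon)$;
- (c) how far $d^*(\bar\epsilon)$ can be from $\max\{\dim C:\delta(C)\le\bar\epsilon\}$. □

Our lower bounds for (a) and (b) use only instances of the following kind.

**Definition 3.2** *(Isometric Instance):* An *isometric instance* consists of the system $x^+=U^Tx$ on $\mathbb R^N$, the data $X=I_N$ and $Y=U$, and the dictionary $D(x)=x^TA$. Here $U$ is a rational orthogonal matrix, and $A$ is a rational matrix of full column rank with singular values in $[1,\sqrt2]$. □

In this case $B=UA$, so both data matrices are well conditioned. There is also no sampling error. On linear functions, the empirical inner product is proportional to that of the standard Gaussian measure, which the system preserves.

## 4. Runs Are Indexed by Integer Partitions

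Let $b_t$ be the number of violating angles at iteration $t$. Pruning can create new violations, but never more than it has just removed. The next result is an analogue, at positive tolerance, of the nonincreasing block sizes in the staircase reduction of a pencil (Van Dooren, 1979).

**Lemma 4.1** *(The Number of Violating Angles Does Not Increase):* At every iteration with $b_t>0$,
$$
b_{t+1}\le b_t,\qquad \dim C_t-\dim C_{t+1}\ge b_t+\sigma b_{t+1}. \tag{2}
$$

*Proof.* Let $k=\dim C_t-\dim C_{t+1}$. The spaces $\Phi=AC_t\cap V_t^\perp$ and $\Psi=BC_t\cap V_t^\perp$ are spanned by the nonviolating principal vectors. They have codimension $b_t$ in $AC_t$ and $BC_t$, respectively. Hence
$$
b_t\le k\le(1+\sigma)b_t .
$$
Moreover, $\|p-P_\Psi p\|\le\epsilon\|p\|$ for all $p\in\Phi$.

Let $Z=\Psi$ if $\sigma=1$, and $Z=BC_t$ if $\sigma=0$. Then $Z$ contains $\Psi$, and it contains $BC_{t+1}$ with codimension $k-\sigma b_t$. Therefore
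$$
\{p\in AC_{t+1}:P_\Psi p\in BC_{t+1}\}
$$
has codimension at most $k-\sigma b_t$ in $AC_{t+1}$. Since $AC_{t+1}\subseteq\Phi$, each of its elements $p$ lies within distance $\epsilon\|p\|$ of $BC_{t+1}$. This subspace thus meets the span of the violating principal vectors of $AC_{t+1}$ only at zero.

It follows that $b_{t+1}\le k-\sigma b_t\le b_t$. This proves the first inequality in (2), and the second for $\sigma=1$. For $\sigma=0$, the second is $k\ge b_t$. ∎

**Theorem 4.2** *(Upper Bound on the Number of Outputs):* Under Assumption 2.1, the map $\epsilon\mapsto C(\epsilon)$ takes at most
$$
(N_d+1)\exp\Big(\pi\sqrt{\tfrac{2N_d}{3(1+\sigma)}}\Big) \tag{3}
$$
values on $[0,1]$. The whole map, and hence $d^*(\bar\epsilon)$, can be determined with at most this many principal-angle computations and pruning steps.

*Proof.* Given $C_t$, the violating angles are the $b_t$ largest ones, and these are strictly larger than the rest. Thus $C_t$ and $b_t$ determine $C_{t+1}$, and the sequence $(b_t)$ determines the output. Summing (2) gives
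$$
b_1+(1+\sigma)\sum_{t\ge2}b_t\le N_d .
$$
There are at most $N_d+1$ choices of $b_1$. The remaining positive terms form a partition of an integer at most $N_d/(1+\sigma)$. Lemma A.2 now gives (3).

The parameters that produce a given prefix $(b_1,\dots,b_t)$ form an interval. The sines of the principal angles for $C_{t+1}$ split it according to the value of $b_{t+1}$. We can therefore explore all runs by depth-first search. Prefixes with positive terms obey the same constraints as complete sequences, so (3) also bounds their number. ∎

**Remark 4.3** *(Few Initial Violations):* Suppose the original dictionary has at most $b$ violating angles at $\epsilon_0$. For $\epsilon\ge\epsilon_0$, a run is determined by the multiplicities of $1,\dots,b$ in $(b_t)$. There are then at most $(N_d+1)^b$ outputs on $[\epsilon_0,1]$. □

## 5. Linear Systems Can Program the Algorithms

### 5.1 The Construction

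*[Informal description:]* The system is a direct sum of cyclic shifts, which we call tracks. The dictionary omits a few consecutive coordinates of each track, and pruning widens these gaps at unit speed. At iteration $t$, the gap on track $t$ reaches a plane rotation. It passes or stops according to whether $\epsilon^2$ is below a threshold $h_t$. The advancing ends of the gaps are coupled across tracks, so $h_t$ depends on all earlier decisions. The output is what remains of the tracks on which the gap stopped.

The tracks are modeled on the orthogonal matrices associated with orthogonal polynomials on the unit circle (Cantero et al., 2003), with a single nonzero interior reflection coefficient.

Fix integers $m,\Lambda\ge1$. For $u=1,\dots,m$, take rational vectors $r_u\in\mathbb R^m$ and rational numbers $a_u,\rho_u\in(0,1)$ with
$$
a_u^2+\rho_u^2=1,\qquad \|r_u\|^2\le\tfrac12a_u^2\rho_u^2,\qquad \sum_{u=1}^m\|r_u\|^2\le1. \tag{4}
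$$
Set $r_{m+u}=e_u$.

For $1\le t\le m+1$ and bits $\beta_1,\dots,\beta_{t-1}$, define the weights at time $t$ by $\omega_i=\beta_i/\rho_i^2$ for $i<t$, and $\omega_i=1$ for $t\le i\le2m$. Put
$$
M_t=\sum_{i=1}^{2m}\omega_ir_ir_i^T\succeq I_m,\qquad
L_t=\big\{(\sqrt{\omega_i}\,r_i^T\zeta)_{i=1}^{2m}:\zeta\in\mathbb R^m\big\}.
$$
The formula for the projector onto a column space gives
$$
\|P_{L_t}e_i\|^2=\omega_i\,r_i^TM_t^{-1}r_i .
$$
A parameter $\epsilon$ determines bits $\beta_1,\dots,\beta_m$ recursively through
$$
h_t=1-a_t^2\big(1-r_t^TM_t^{-1}r_t\big),\qquad
\beta_t=\begin{cases}1,&\epsilon^2<h_t,\\0,&\epsilon^2\ge h_t.\end{cases} \tag{5}
$$

Let $\ell=(1+\sigma)(m+1)+1$. For $i=1,\dots,2m$, the track $Z_i$ has orthonormal basis $z_{i,j}$, with $j$ taken modulo $\ell_i$. Here $\ell_m=\ell+\Lambda$ and $\ell_i=\ell$ for $i\ne m$. We identify these vectors with the standard basis of $\mathbb R^N=\bigoplus_iZ_i$.

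Define $Uz_{i,j}=z_{i,j+1}$, with two exceptions on each track $u\le m$:
$$
\begin{aligned}
Uz_{u,u}&=\rho_uz_{u,u+1}+a_uz_{u,-\sigma u},\\
Uz_{u,-\sigma u-1}&=\rho_uz_{u,-\sigma u}-a_uz_{u,u+1}.
\end{aligned} \tag{6}
$$
The matrix $U$ is a permutation followed by plane rotations, so it is orthogonal.

For $g\in\mathbb R^{2m}$, write $z_j(g)=\sum_ig_iz_{i,j}$. The columns of $A$ are:

- the vectors $z_{i,j}$ with $j\notin\{-\sigma,\dots,1\}$;
- the $m$ vectors $z_1\big((r_i^Te_k)_{i=1}^{2m}\big)$, $k=1,\dots,m$, which span $z_1(L_1)$.

The matrix $A^TA$ is block diagonal with blocks $I$ and $M_1$, and $I\preceq M_1\preceq2I$ by (4). We thus have an isometric instance, with
$$
N_d=2(1+\sigma)m^2+m+\Lambda. \tag{7}
$$

### 5.2 The Output in Closed Form

For $1\le t\le m+1$, define the windows
$$
W_{i,t}=\operatorname{span}\{z_{i,j}:-\sigma t\le j\le t\},\qquad
W^\circ_{i,t}=W_{i,t}\ominus\operatorname{span}\{z_{i,t}\}.
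$$
The indices in each window are distinct modulo $\ell_i$. A window fills its track only when $t=m+1$ and $i\ne m$.

**Proposition 5.1** *(Output of the Algorithms):* For every $\epsilon\in[0,1)$, with the bits given by (5),
$$
A\,C(\epsilon)=\bigoplus_{s\le m:\ \beta_s=0}(Z_s\ominus W_{s,s}). \tag{8}
$$
Distinct bit strings give distinct outputs. If $\beta_m=0$, then $\dim C(\epsilon)\ge\Lambda\ge N_d-5m^2$. If $\beta_m=1$, then $\dim C(\epsilon)\le2m^2$.

*Proof.* We follow the removed space $R_t=(AC_t)^\perp$. Since $B=UA$,
$$
G_t:=P_{AC_t}-P_{BC_t}=P_{UR_t}-P_{R_t},
$$
and (1) becomes
$$
R_{t+1}=R_t+V_t+\sigma U^TV_t. \tag{9}
$$
Call track $s$ *stopped* at time $t$ if $s<t$ and $\beta_s=0$. Let $\mathcal I_t$ be the set of the other, *active*, tracks, and put $F_t=\mathbb R^{\mathcal I_t}\ominus L_t$. We show by induction that, for $1\le t\le m+1$,
$$
R_t=\bigoplus_{s\notin\mathcal I_t}W_{s,s}\ \oplus\ \bigoplus_{i\in\mathcal I_t}W^\circ_{i,t}\ \oplus\ z_t(F_t). \tag{10}
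$$
For $t=1$, this is the definition of $A$.

We will use one estimate. If $s<t$ and $\beta_s=1$, then (4), (5) and $M_s,M_t\succeq I$ give
$$
\|P_{L_t}e_s\|^2\le\frac{\|r_s\|^2}{\rho_s^2}\le\frac{a_s^2}{2}\le1-h_s<1-\epsilon^2. \tag{11}
$$

*Step 1: the matrix $G_t$.* Assume (10). Since $U$ preserves each track, $G_t$ is block diagonal, with one block for each stopped track and one for all active tracks together.

On a stopped track $s$, the space $UW_{s,s}$ is obtained from $W_{s,s}$ by replacing $z_{s,-\sigma s}$ with $\rho_sz_{s,s+1}+a_sz_{s,-\sigma s}$. The only nonzero angle has sine $\rho_s$. Since $\rho_s^2\le h_s\le\epsilon^2$, it is not violating. A stopped track therefore never changes again.

For an active track $i$, define the unit vector
$$
\nu_i=\begin{cases}\rho_iz_{i,0}-a_iz_{i,i+1},&\text{if }\sigma=0\text{ and }i<t,\\ z_{i,-\sigma t},&\text{otherwise.}\end{cases}
$$
Then $UW^\circ_{i,t}=W_{i,t}\ominus\operatorname{span}\{\nu_i\}$. To check this, note which exceptional inputs of (6) lie in $W^\circ_{i,t}$: none if $i\ge t$, both if $i<t$ and $\sigma=1$, and only the first if $i<t$ and $\sigma=0$.

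Let $W=\bigoplus_{i\in\mathcal I_t}W_{i,t}$ and $\Psi=\operatorname{span}\{\nu_i:i\in\mathcal I_t\}$. The active part of $R_t$ is $W\ominus z_t(L_t)$, and that of $UR_t$ is $(W\ominus\Psi)\oplus Uz_t(F_t)$. The active block of $G_t$ is therefore
$$
P_{z_t(L_t)}+P_{Uz_t(F_t)}-P_\Psi. \tag{12}
$$

*Step 2: the angles for $t\le m$.* Let $\Delta$ be the diagonal matrix that multiplies coordinate $t$ by $\rho_t$ and fixes the others. By (6),
$$
Uz_t(g)=z_{t+1}(\Delta g)+a_tg_t\nu_t ,
$$
and the first term is orthogonal to $W$. Thus (12) equals $P_\Phi-P_\Psi$, where $\Phi=z_t(L_t)\oplus Uz_t(F_t)$ has the same dimension as $\Psi$.

The cosines of the angles are the singular values of $P_\Psi$ restricted to $\Phi$. For $g\in F_t$,
$$
P_\Psi Uz_t(g)=a_tg_t\nu_t .
$$
For $g\in L_t$, we have $P_\Psi z_t(g)=0$, unless $\sigma=0$ and $t-1\in\mathcal I_t$. In that case $P_\Psi z_t(g)=-a_{t-1}g_{t-1}\nu_{t-1}$. Since $\nu_t\perp\nu_{t-1}$, the angles are as follows.

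- One angle has principal vectors along $Uz_t(P_{F_t}e_t)$ and $\nu_t$. Its squared cosine is $a_t^2\|P_{F_t}e_t\|^2=1-h_t$. It is violating exactly when $\beta_t=1$.
- In the exceptional case, one angle has squared cosine $a_{t-1}^2\|P_{L_t}e_{t-1}\|^2$. It is violating by (11).
- All other angles are right angles, which are violating because $\epsilon<1$.

*Step 3: the update for $t\le m$.* If $\beta_t=1$, then $V_t=\Phi+\Psi$. The active part of $R_t+V_t$ is $W\oplus z_{t+1}(\Delta F_t)$. The complement of $\Delta F_t$ in $\mathbb R^{\mathcal I_t}$ is $\Delta^{-1}L_t=L_{t+1}$. Hence $\Delta F_t=F_{t+1}$.

If $\beta_t=0$, put $F'=F_t\cap e_t^\perp$. Then
$$
V_t=z_t(L_t)+z_{t+1}(F')+\operatorname{span}\{\nu_i:i\in\mathcal I_t,\ i\ne t\},
$$
and the active part of $R_t+V_t$ is $W\oplus z_{t+1}(F')$. The complement of $F'$ in $\mathbb R^{\mathcal I_t\setminus\{t\}}$ is obtained from $L_t$ by setting coordinate $t$ to zero. This is $L_{t+1}$, so $F'=F_{t+1}$.

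For $\sigma=0$, we have $W_{i,t}=W^\circ_{i,t+1}$, so (10) holds at $t+1$.

For $\sigma=1$, we must also add $U^TV_t$. Since $z_{i,t}\in UW^\circ_{i,t}$, we have $U^T\Phi\subseteq W$. Moreover,
$$
U^T\nu_i=z_{i,-t-1}\quad(i\ne t),\qquad U^T\nu_t=\rho_tz_{t,-t-1}+a_tz_{t,t}.
$$
Modulo $W$, this adds exactly the vectors $z_{i,-t-1}$ with $i\in\mathcal I_{t+1}$. Again (10) holds at $t+1$.

*Step 4: the end of the run.* Let $t=m+1$. For active $i\ne m$, the choice of $\ell$ gives $W_{i,t}=Z_i$ and $Uz_{i,t}=\nu_i$. Also $\nu_i\perp z_{i,t}$.

Suppose $\beta_m=0$. Then $\Psi=Uz_t(\mathbb R^{\mathcal I_t})$, and (12) equals $P_{z_t(L_t)}-P_{Uz_t(L_t)}$. These two spaces are orthogonal, so $V_t$ is their sum. By (9), all active tracks are now removed.

Suppose $\beta_m=1$. Since $Uz_{m,t}=z_{m,t+1}$, the block (12) equals $P_{\Phi'}-P_{\Psi'}$, where
$$
\Phi'=z_t(L_t)\oplus\operatorname{span}\{z_{m,t+1}\},\qquad
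\Psi'=\operatorname{span}\{\nu_m\}\oplus Uz_t(L_t).
$$
The only inner products between these summands that can be nonzero are, for $g\in L_t$,
$$
\langle z_t(g),\nu_m\rangle=-(1-\sigma)a_mg_m,\qquad
\langle z_{m,t+1},Uz_t(g)\rangle=g_m .
$$
Every squared cosine is thus at most $\|P_{L_t}e_m\|^2$. By (11), $V_t=\Phi'+\Psi'$. The active part of $R_{t+1}$ is then spanned by $W$, by $z_{m,t+1}$ and, if $\sigma=1$, by $z_{m,-t-1}$.

What remains of the active tracks is a possibly empty string of consecutive basis vectors of $Z_m$. The matrix $U$ sends each to the next, and sends the last to a vector orthogonal to the string. The only nonzero angle is a right angle. Each further iteration removes the first vector, and also the last if $\sigma=1$, until the string is empty.

In both cases only the stopped tracks contribute to the output, which proves (8). The summand for track $s$ has dimension $(1+\sigma)(m+1-s)>0$, plus $\Lambda$ if $s=m$. Together with (7), this gives the remaining claims. ∎

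### 5.3 Prescribing the Thresholds

We now show that the thresholds can imitate any affine functions of the earlier bits whose coefficients have the appropriate sign. We write $h_u(\beta)$ and $M_u(\beta)$ to display the dependence on $\beta_1,\dots,\beta_{u-1}$.

**Lemma 5.2** *(Programming the Thresholds):* Fix a rational $\bar\epsilon\in(0,1)$. Let $c_1,\dots,c_m$ be integers, and let $w_{su}$, $1\le s<u\le m$, be nonnegative integers. Let $Q$ be an integer at least as large as $m$, $\bar\epsilon^{-2}$, $(1-\bar\epsilon^2)^{-1}$, and all $|c_u|$ and $w_{su}$. In time polynomial in $m$ and $\log Q$, one can compute rational parameters satisfying (4) and a rational $\eta\in(0,Q^{-3}]$ such that, for all $u$ and $\beta$,
$$
\Big|\frac{\bar\epsilon^2-h_u(\beta)}{\eta}-c_u-\sum_{s<u}w_{su}\beta_s\Big|\le\frac14. \tag{13}
$$

*Proof.* Note that $Q\ge2$. Let $\gamma=Q^{-k}$, where $k$ is a sufficiently large absolute integer constant. In this proof, $O(\cdot)$ hides factors bounded by a fixed power of $Q$, independent of $k$.

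Choose rationals $\mu_{su}\in[0,Q]$ with $|\mu_{su}^2-w_{su}|\le\gamma$, and set
$$
r_u=\gamma e_u+\gamma^2\sum_{s<u}\mu_{su}e_s,\qquad
\eta=\gamma^6\,\frac{1-\bar\epsilon^2}{\bar\epsilon^2}.
$$
Then $\eta\le Q^{-3}$ and $\|r_u\|=O(\gamma)$. For $s<u$, we have $r_s^Tr_u=\gamma^3\mu_{su}+O(\gamma^4)$.

The number $r_u^TM_u(0)^{-1}r_u=O(\gamma^2)$ does not depend on any $\rho_s$. We can therefore choose each rational point $(a_u,\rho_u)$ on the unit circle separately, so that
$$
|h_u(0)-\bar\epsilon^2+\eta c_u|\le\gamma\eta .
$$
Bisection on $v\in(0,1)$ in the parametrization $\big(\frac{1-v^2}{1+v^2},\frac{2v}{1+v^2}\big)$ does this in polynomial time. The resulting numbers satisfy
$$
\rho_u^2=\bar\epsilon^2+O(\gamma^2),\qquad a_u^2=1-\bar\epsilon^2+O(\gamma^2),
$$
so (4) holds for large $k$.

Uniformly in $\beta$, we have $M_u(\beta)^{-1}=I+O(\gamma^2)$. Hence $r_s^TM_u(\beta)^{-1}r_u=\gamma^3\mu_{su}+O(\gamma^4)$ for $s<u$. The identity $M^{-1}-M_0^{-1}=-M^{-1}(M-M_0)M_0^{-1}$ now gives
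$$
\begin{aligned}
h_u(\beta)-h_u(0)
&=-a_u^2\sum_{s<u}\frac{\beta_s}{\rho_s^2}\big(r_u^TM_u(\beta)^{-1}r_s\big)\big(r_s^TM_u(0)^{-1}r_u\big)\\
&=-\eta\Big(\sum_{s<u}w_{su}\beta_s+O(\gamma)\Big).
\end{aligned}
$$
The left side of (13) is thus $O(\gamma)$, which is at most $1/4$ for large $k$. ∎

Put $\xi=(\bar\epsilon^2-\epsilon^2)/\eta$, so that $\epsilon\le\bar\epsilon$ corresponds to $\xi\ge0$. By (5) and (13), the algorithms make the decisions
$$
\beta_u=1\iff\xi>c_u+\sum_{s<u}w_{su}\beta_s+\tau_u, \tag{14}
$$
where the errors $\tau_u$ depend on the earlier bits and satisfy $|\tau_u|\le1/4$. Every $\xi\in[0,Q]$ arises from a positive $\epsilon$ with $\bar\epsilon^2-Q^{-2}\le\epsilon^2\le\bar\epsilon^2$.

## 6. The Exponent Is Sharp and Tuning Is Hard

### 6.1 The Number of Outputs

We first use (14) to extract binary digits. Together with Theorem 4.2, this answers Problem 3.1(a).

**Theorem 6.1** *(Worst-Case Number of Outputs):* For every $N_d$ and every interval $J\subseteq[0,1]$ of positive length, there is an isometric instance with $N_d$ functions on which $C(\epsilon)$ takes at least
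$$
2^{\sqrt{N_d/(2+2\sigma)}-2}
$$
values for $\epsilon\in J$. Hence the worst-case number of outputs under Assumption 2.1 is $\exp(\Theta(\sqrt{N_d}))$, for both T-SSD and MPV.

*Proof.* Let $m=\lfloor\sqrt{N_d/(2+2\sigma)}\rfloor-1$. The claim is trivial if $m<1$. Otherwise, (7) determines an integer $\Lambda\ge1$. Choose a rational $\bar\epsilon$ in the interior of $J$, and apply Lemma 5.2 with
$$
c_u=2^{m-u},\qquad w_{su}=2^{m-s}.
$$
Take $Q\ge2^m$ large enough that all $\xi\in[0,Q]$ correspond to parameters in $J$.

Let $j=\sum_{s=1}^mj_s2^{m-s}$ with $j_s\in\{0,1\}$, and take $\xi=j+\frac12$. Suppose $\beta_s=j_s$ for all $s<u$. Then
$$
\xi-c_u-\sum_{s<u}w_{su}\beta_s=\tfrac12+\sum_{s\ge u}j_s2^{m-s}-2^{m-u}.
$$
This is at least $1/2$ if $j_u=1$, and at most $-1/2$ if $j_u=0$. By (14), $\beta_u=j_u$. All $2^m$ bit strings therefore occur, and they give distinct outputs by Proposition 5.1. ∎

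### 6.2 The Complexity of Tuning

The remaining decisions in (14) can act as logic gates. Consider a circuit with input nodes $1,\dots,n$ and gates $n+1,\dots,m-1$. Each gate computes the NOR of a nonempty set of earlier nodes, and node $m-1$ is the output. We identify inputs with integers $0\le j<2^n$.

**Theorem 6.2** *(The Output Dimension Evaluates Any Circuit):* Fix a rational $\bar\epsilon\in(0,1)$. Given such a circuit and an integer $\Lambda\ge1$, one can construct, in time polynomial in $m$ and $\Lambda$, an isometric instance with $\Lambda\le N_d\le\Lambda+5m^2$ and the following properties.

- (a) There are parameters $\bar\epsilon>\epsilon_0>\dots>\epsilon_{2^n-1}>0$ such that $\dim C(\epsilon_j)\ge\Lambda$ if the circuit accepts $j$, and $\dim C(\epsilon_j)\le2m^2$ otherwise.
- (b) If the circuit accepts no input, then $\dim C(\epsilon)\le2m^2$ for all $\epsilon\in[0,\bar\epsilon]$.

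*Proof.* Apply Lemma 5.2 with the smallest admissible $Q$ and the following coefficients. All unlisted weights are zero.

| Index $u$ | $c_u$ | Weights |
|---|---|---|
| input, $u\le n$ | $2^{n-u}$ | $w_{su}=2^{n-s}$ for $s<u$ |
| gate, $n<u<m$ | $-1$ | $w_{su}=2^n+2$ if $s$ feeds $u$ |
| $u=m$ | $-1$ | $w_{m-1,m}=2^n+1$ |

Since $\log Q=O(m)$, the construction takes polynomial time.

Suppose $0\le\xi\le2^n+\frac14$. For a gate, the right side of (14) is negative if all its inputs are zero, and is at least $2^n+\frac34$ otherwise. Every gate therefore computes its NOR correctly. In this range, $\beta_{m-1}$ is the value of the circuit on $\beta_1,\dots,\beta_n$.

(a) Let $\epsilon_j$ correspond to $\xi=j+\frac12$. As in Theorem 6.1, the bits $\beta_1,\dots,\beta_n$ are the digits of $j$. For $u=m$, the right side of (14) is at least $2^n-\frac14>\xi$ if the circuit accepts $j$, and is negative otherwise. Thus $\beta_m=0$ exactly when $j$ is accepted, and Proposition 5.1 gives the claim.

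(b) Suppose some $\epsilon\le\bar\epsilon$ gives $\beta_m=0$. Then
$$
0\le\xi\le-\tfrac34+(2^n+1)\beta_{m-1}.
$$
This forces $\beta_{m-1}=1$ and $\xi\le2^n+\frac14$. The gates are then evaluated correctly, so the circuit accepts $\beta_1,\dots,\beta_n$, a contradiction. Hence $\beta_m=1$ throughout $[0,\bar\epsilon]$, and Proposition 5.1 applies. ∎

**Example 6.3** *(Oscillating Dimension):* Take a single gate that negates the last input bit, so that $m=n+2$, and let $\Lambda=45m^2$. As $\epsilon$ decreases, the output alternates $2^{\Omega(\sqrt{N_d})}$ times between at least $90\%$ and at most $10\%$ of the original dimension. □

We can now answer Problem 3.1(b). ETH asserts that, for some $c>0$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $O(2^{cv})$. By the sparsification lemma of Impagliazzo et al. (2001), it also excludes time $2^{o(v+k)}$ for formulas with $v$ variables and $k$ clauses.

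**Corollary 6.4** *(Hardness of Tuning):* Fix a rational $\bar\epsilon\in(0,1)$. The following hold for both T-SSD and MPV, even on isometric instances.

- (a) For every fixed $\alpha\in(0,1/2]$, it is NP-hard to distinguish $d^*(\bar\epsilon)\ge N_d-N_d^\alpha$ from $d^*(\bar\epsilon)\le N_d^\alpha$.
- (b) Under ETH, no algorithm distinguishes $d^*(\bar\epsilon)\ge0.9N_d$ from $d^*(\bar\epsilon)\le0.1N_d$ in time $2^{o(\sqrt{N_d})}$ times a polynomial in the input length.

*Proof.* A 3-CNF formula has a NOR circuit with $m=O(v+k)$. Use one gate to negate each variable, one to detect the failure of each clause, and one to take the NOR of these failures.

(a) Apply Theorem 6.2 with $\Lambda=(5m^2)^{\lceil1/\alpha\rceil}$, so that $5m^2\le N_d^\alpha$. A satisfiable formula gives $d^*(\bar\epsilon)\ge N_d-5m^2$. An unsatisfiable one gives $d^*(\bar\epsilon)\le2m^2$.

(b) Take $\Lambda=45m^2$, so that $45m^2\le N_d\le50m^2$. The two cases give $d^*(\bar\epsilon)\ge0.9N_d$ and $d^*(\bar\epsilon)\le0.1N_d$, respectively. The input length is polynomial in $m$, and $\sqrt{N_d}=O(v+k)$. An algorithm with the stated running time would therefore contradict ETH. ∎

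Finding a good parameter is hard as well. On these instances, (5) and (8) give $\dim C(\epsilon)$ in polynomial time for any rational $\epsilon\le\bar\epsilon$, so a nearly optimal parameter would decide satisfiability.

## 7. Retaining Eigenfunctions Can Cost Almost All Expressiveness

We turn to Problem 3.1(c). Haseli and Cortés (2023, Problem 4.5) require the output to be accurate and to contain the maximal Koopman-invariant subspace of the dictionary. The next result shows that these two requirements alone rule out any nontrivial guarantee on dimension. Unlike the preceding instances, it uses an ill-conditioned matrix $B$.

**Theorem 7.1** *(Cost of Retaining the Constants):* For every $N_d\ge2$ and $\kappa\in(0,1)$, there are a system, data, and a dictionary of $N_d$ polynomials that includes a constant and satisfies Assumption 2.1, such that

- (a) some subspace of dimension $N_d-1$ has $\delta\le\kappa$;
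- (b) every subspace that strictly contains the constants has $\delta\ge\sqrt{1-\kappa^2}$.

*Proof.* Let $n=N_d-1$, $N=n+2$ and $\Gamma=2/\kappa$. Take an orthonormal basis $v_0,\dots,v_{n+1}$ of $\mathbb R^N$ in which $v_0$ has equal entries. Index the dictionary by $0,\dots,n$. Set $Ae_0=Be_0=v_0$ and, for $1\le j\le n$,
$$
Ae_j=v_j+\Gamma\,\mathbf 1_{\{j=1\}}v_0,\qquad
Be_j=\kappa^{-j}\big(v_{j+1}+\Gamma\,\mathbf 1_{\{j=n\}}v_0\big).
$$
Both matrices have full column rank. For the system $x^+=x+N$ and the samples $x_i=i$, the $2N$ points $x_i,T(x_i)$ are distinct. Interpolation thus gives a polynomial dictionary with these data matrices whose first element is constant.

(a) Let $C^*=\operatorname{span}\{e_1,\dots,e_n\}$. The spaces $AC^*$ and $BC^*$ share $v_2,\dots,v_n$. The remaining angle is between $v_1+\Gamma v_0$ and $v_{n+1}+\Gamma v_0$. Its cosine is $\Gamma^2/(1+\Gamma^2)$, so its squared sine is at most $2/(1+\Gamma^2)\le\kappa^2$.

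(b) Write $C=\operatorname{span}\{e_0\}\oplus C'$ with $\{0\}\ne C'\subseteq C^*$. Define $A_0e_j=v_j$ and $B_0e_j=\kappa^{-j}v_{j+1}$ for $1\le j\le n$. Then
$$
AC=\operatorname{span}\{v_0\}\oplus A_0C',\qquad BC=\operatorname{span}\{v_0\}\oplus B_0C'.
$$
It suffices to show that some principal cosine between $A_0C'$ and $B_0C'$ is at most $\kappa$.

Complexify the spaces, which does not change their principal angles. The map $A_0^{-1}P_{A_0C'}B_0$ sends $C'$ to itself, so it has an eigenvector $c$. The Cauchy–Schwarz inequality gives
$$
|\langle A_0c,B_0c\rangle|\le\kappa\sum_{j=1}^{n-1}|c_j|\,\big|\kappa^{-(j+1)}c_{j+1}\big|\le\kappa\,\|A_0c\|\,\|B_0c\|.
$$
Since $P_{A_0C'}B_0c$ is a multiple of $A_0c$, its norm equals $|\langle A_0c,B_0c\rangle|/\|A_0c\|$. This is at most $\kappa\|B_0c\|$, as required. ∎

For small $\kappa$ and every $\epsilon\in[\kappa,\sqrt{1-\kappa^2})$, any method that guarantees $\delta\le\epsilon$ and retains the constants must therefore return dimension one, while dimension $N_d-1$ is feasible. This applies to T-SSD and its monotone variant, to MPV, and to SPV and Recursive Forward-Backward EDMD. None of them ever removes the constant, because $v_0\in AC_t\cap BC_t$ is orthogonal to every violating principal vector.

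## 8. Conclusions

For full-rank data, T-SSD and MPV can produce $\exp(\Theta(\sqrt{N_d}))$ different models as their parameter varies, and no more. Selecting even approximately the largest model among those with $\epsilon\le\bar\epsilon$ is NP-hard. Under ETH, enumeration has the optimal order in the exponent. These effects occur for linear systems with well-conditioned data and no sampling error. On ill-conditioned data, retaining the exact eigenfunctions can by itself exclude every accurate model other than the constants.

The hardness results concern the outputs of the two algorithms, rather than optimization over all subspaces. Our constructions also rely on exact arithmetic and exponentially short parameter intervals. Two questions remain open: the sharp constant in the exponent, and the expected number of outputs when the data are randomly perturbed.

## Appendix A. Basic Algebraic and Counting Results

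**Lemma A.1** *(Difference of Projectors; Björck and Golub, 1973; Anderson et al., 1985):* Subspaces $\Phi,\Psi$ of equal dimension have orthonormal bases $(p_j)$ and $(p_j')$ with $\langle p_j,p_j'\rangle=\cos\theta_j$ and $\langle p_j,p_k'\rangle=0$ for $j\ne k$. The planes $\operatorname{span}\{p_j,p_j'\}$ with $\theta_j>0$ are mutually orthogonal and invariant under $P_\Phi-P_\Psi$. This matrix has eigenvalues $\pm\sin\theta_j$ on the $j$th plane and vanishes on the orthogonal complement of the planes.

The next estimate is classical (cf. Apostol, 1976, Chapter 14).

**Lemma A.2** *(Counting Partitions):* For real $y>0$, the total number of partitions of the integers in $[0,y]$ is at most $\exp(\pi\sqrt{2y/3})$.

*Proof.* For $s>0$, this number is at most $e^{sy}\prod_{k\ge1}(1-e^{-sk})^{-1}$. The logarithm of the product is
$$
\sum_{j\ge1}\frac{1}{j(e^{sj}-1)}\le\frac{\pi^2}{6s}.
$$
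Take $s=\pi/\sqrt{6y}$. ∎

## References

Anderson, W. N., Harner, E. J., and Trapp, G. E. (1985). Eigenvalues of the difference and product of projections. *Linear and Multilinear Algebra*, 17, 295–299.

Apostol, T. M. (1976). *Introduction to Analytic Number Theory*. Springer.

Björck, Å., and Golub, G. H. (1973). Numerical methods for computing angles between linear subspaces. *Mathematics of Computation*, 27, 579–594.

Cantero, M. J., Moral, L., and Velázquez, L. (2003). Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle. *Linear Algebra and its Applications*, 362, 29–56.

Conradie, G., Boullé, N., Loiseau, J.-C., Brunton, S. L., and Colbrook, M. J. (2026). Trustworthy Koopman operator learning: invariance diagnostics and error bounds. arXiv:2603.15091.

Disser, Y., and Skutella, M. (2018). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1).

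Gärtner, B., Jaggi, M., and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3. arXiv:0903.4817.

Haseli, M., and Cortés, J. (2022). Learning Koopman eigenfunctions and invariant subspaces from data: Symmetric Subspace Decomposition. *IEEE Transactions on Automatic Control*, 67, 3442–3457.

Haseli, M., and Cortés, J. (2023). Generalizing dynamic mode decomposition: balancing accuracy and expressiveness in Koopman approximations. *Automatica*, 153, 111001. arXiv:2108.03712.

Haseli, M., and Cortés, J. (2025). Recursive forward-backward EDMD: guaranteed algebraic search for Koopman invariant subspaces. *IEEE Access*, 13.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512–530.

Mairal, J., and Yu, B. (2012). Complexity analysis of the Lasso regularization path. *International Conference on Machine Learning*. arXiv:1205.0079.

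Shah, D., and Cortés, J. (2026). Subspace pruning via principal vectors for accurate Koopman-based approximations. arXiv:2605.13135.

Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Van Dooren, P. (1979). The computation of Kronecker's canonical form of a singular pencil. *Linear Algebra and its Applications*, 27, 103–140.
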